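\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Convergence of Anytime-Gradients:\\ A Short Proof with a Noisy Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Ferdinand and Draper for Anytime-Gradients, a parallel form of stochastic gradient descent (SGD) in which workers take unequal numbers of steps. The usual proofs must control the correlation between the gradient noise and the iterate it produces. We instead place the noise in the center of a nonnegative quadratic penalty. A stochastic step then exactly minimizes an upper bound on the objective, the argument for noiseless gradient descent applies, and the correlation never appears. Two displayed estimates and one telescoping sum give the theorem with its original step sizes and constants. We also show that the accompanying claims about variance and concentration are false as printed, and we obtain valid versions from the same two estimates.
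\end{abstract}

\section{Introduction}

When SGD is spread over many machines, a master node that waits for a fixed amount of work from each is held up by the slowest. The Anytime-Gradients scheme of Ferdinand and Draper \cite{FD} gives the workers a common time budget instead, and takes a weighted average of what they produce. Its main guarantee, \cite[Thm.~1]{FD}, bounds the expected optimality gap of this average. The other results of \cite{FD} build on the proof of that theorem.

The underlying single-worker estimate is due to Dekel et al.\ \cite[Thm.~1]{Dekel}, following work that includes Lan's \cite{Lan}. Two treatments are especially relevant here. The shortest proof we know is Bubeck's \cite[Thm.~6.3]{Bubeck}, written for a constant step size. Like the proof in \cite{FD}, it meets an inner product between the noise and the new iterate, and absorbs it using the Cauchy--Schwarz and Young inequalities. The closest in spirit is that of Dvinskikh et al.\ \cite{DTGO}. They use Young's inequality to view a stochastic gradient as an inexact oracle, and then carry two error sequences through a deterministic analysis. Recent exact bounds of Condat and Richt\'arik \cite{CR} concern the last iterate and rest on a longer sum-of-squares argument.

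Our proof starts from the observation that a noisy step for the objective is a \emph{noiseless} proximal gradient step for the objective plus a quadratic penalty with a random center. At the new iterate the penalty is nonnegative, so we discard it. At the optimum, which is not random, we average it. No other estimate of the noise is needed.

The noiseless argument that we reuse is classical; see Beck and Teboulle \cite{BT} and Mairal \cite[Lemma~2.1]{Mairal}. Charging each step's error to the increase of the inverse step size is also a known device; see, e.g., \cite[Sec.~3.1]{Rodomanov}. Our contribution is the shorter derivation, which uses no result from these papers. Separately, Section~\ref{sec:counter} gives counterexamples to Theorems 2, 3 and 5 of \cite{FD}, which we therefore prove only in corrected form.

\section{Anytime-Gradients}

We first recall the scheme in the form analyzed in \cite{FD}, and then identify the steps that our proof removes.

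\subsection{Problem formulation}

Let $X$ be a compact convex subset of a Euclidean space, and put
\[
d(u,y)=\tfrac12\|u-y\|^2,\qquad D^2=\max_{u,y\in X}d(u,y)>0 .
\]
The objective is $F(u)=E[f(u,a)]$, where $a$ is uniform on a finite data set $A$, and $x^*$ minimizes $F$ over $X$. We assume that, on $X$, the function $F$ is convex, $\nabla F$ is $L$-Lipschitz, and
\begin{gather*}
E[\nabla f(u,a)]=\nabla F(u),\\
E\|\nabla f(u,a)-\nabla F(u)\|^2\le\sigma^2 .
\end{gather*}
These conditions follow from those of \cite{FD}, where every $f(\cdot,a)$ is convex with $L$-Lipschitz gradient.

\subsection{Worker updates}

There are $N$ workers. Worker $v$ starts at $x_{v0}=x_0\in X$ and takes $q_v\ge1$ steps, using independent samples from $A$. As in \cite{FD}, the $q_v$ are treated as fixed. Omitting the index $v$, step $t\ge1$ is
\begin{equation}\label{eq:update}
x_t=\arg\min_{u\in X}\{\langle g_t,u\rangle+(L+\beta_t)\,d(u,x_{t-1})\},
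\end{equation}
where $g_t=\nabla f(x_{t-1},a_t)$ and $\beta_t=\sigma\sqrt t/D$. This is the update of \cite[App.~B]{FD}. The parameter $\eta_{vt}=L+\beta_{t+1}$, called the step size there, is the reciprocal of the factor that multiplies the gradient.

\subsection{Combining operation at the master node}

Worker $v$ returns an average $x_v$ of its iterates. The master forms $x=\sum_v\lambda_vx_v$, with fixed weights $\lambda_v\ge0$ that sum to one. Our results hold for both of the choices
\[
x_v=\frac1{q_v}\sum_{t=1}^{q_v}x_{vt}
\quad\text{and}\quad
x_v=\frac1{q_v+1}\sum_{t=0}^{q_v}x_{vt}.
\]
The first is the one used in \cite[App.~A]{FD}.\footnote{The main text of \cite{FD} divides $q_v+1$ terms by $q_v$, which must be a misprint. For $X=[c,c+1]$, $f(u,a)=(u-c)^2/2$ and $x_0=c$, that formula gives a gap of $c^2/(2q_v^2)$, while the claimed bound does not depend on $c$.}

\subsection{Comparison to existing proofs}

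Write $s_t=g_t-\nabla F(x_{t-1})$ for the noise. The usual analysis of one step leaves the error
\[
\langle s_t,x^*-x_t\rangle-\beta_t\,d(x_t,x_{t-1}).
\]
The inner product need not have mean zero, because $x_t$ depends on $s_t$. One therefore splits it at $x_{t-1}$, applies the Cauchy--Schwarz and Young inequalities to one piece, cancels the displacement $d(x_t,x_{t-1})$, and averages the other piece. With varying steps, as in \cite{FD}, one then sums by parts and estimates $\sum_t t^{-1/2}$.

Neither term of this error occurs in our proof, and its recursion telescopes as it stands. The one-step bound we reach is the classical one. Indeed, multiplying out the square that we discard recovers Young's inequality, and multiplying out our upper bound with $\beta_t=L$ recovers the upper model of \cite{DTGO}. The saving comes from leaving the square intact. This uses the Euclidean setting of \cite{FD}; the proofs in \cite{Dekel,Bubeck} also cover other geometries.

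\section{Convergence analysis}

We prove the main theorem first. We then reuse its proof to study fluctuations and the choice of weights.

\subsection{Preliminaries}

We need the two facts behind noiseless gradient descent. First, the tangent $\ell(u)=F(y)+\langle\nabla F(y),u-y\rangle$ at a point $y\in X$ satisfies
\begin{equation}\label{eq:tangent}
\ell(u)\le F(u)\le\ell(u)+L\,d(u,y),\qquad u\in X.
\end{equation}
The left side is convexity, and the right side follows by integrating $\nabla F$ from $y$ to $u$.

Second, if $M$ is a quadratic with Hessian $\eta I$ and $y$ minimizes $M$ over $X$, then
\begin{equation}\label{eq:growth}
M(y)+\eta\,d(u,y)\le M(u),\qquad u\in X,
\end{equation}
since the two sides differ by $\langle\nabla M(y),u-y\rangle\ge0$.

We write $E_t$ for expectation given the samples drawn before step $t$.

\subsection{Expected distance}

\begin{theorem}[{\cite[Thm.~1]{FD}}]\label{thm:main}
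We have $E[F(x)-F(x^*)]\le B$, where
\[
B=\sum_{v=1}^N\frac{\lambda_v}{q_v}\left\{F(x_0)-F(x^*)+LD^2+2\sigma D\sqrt{q_v}\right\}.
\]
\end{theorem}

\begin{IEEEproof}
Fix a worker and put $d_t=d(x^*,x_t)$. Let $\ell$ be the tangent of $F$ at $x_{t-1}$. Define the noisy center $w_t=x_{t-1}-s_t/\beta_t$ (or $w_t=x_{t-1}$ if $\sigma=0$), and set
\[
M(u)=\ell(u)+L\,d(u,x_{t-1})+\beta_t\,d(u,w_t).
\]
This function has the same gradient as the one in \eqref{eq:update}, so $x_t$ minimizes it over $X$. By \eqref{eq:tangent} we have $F\le M$ and $\ell\le F$. Hence \eqref{eq:growth} gives
\begin{equation}\label{eq:step}
\begin{aligned}
F(x_t)+(L+\beta_t)d_t&\le M(x^*)\\
&\le F(x^*)+Ld_{t-1}+\beta_t\,d(x^*,w_t).
\end{aligned}
\end{equation}
Given the past, $w_t$ has mean $x_{t-1}$ and total variance at most $D^2/t$. Therefore
\begin{equation}\label{eq:mean}
\begin{aligned}
E_t[\beta_t\,d(x^*,w_t)]&\le\beta_td_{t-1}+D^2\beta_t/(2t)\\
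&\le\beta_{t-1}d_{t-1}+2D^2(\beta_t-\beta_{t-1}),
\end{aligned}
\end{equation}
because $d_{t-1}\le D^2$ and, by concavity of the square root, $\beta_t/(2t)\le\beta_t-\beta_{t-1}$.

Take expectations in \eqref{eq:step}, insert \eqref{eq:mean}, and sum over $t$. The terms $(L+\beta_t)E[d_t]$ and $2D^2\beta_t$ telescope, and $\beta_0=0$, so
\begin{equation}\label{eq:sum}
\sum_{t=1}^{q_v}E[F(x_{vt})-F(x^*)]\le Ld_0+2\sigma D\sqrt{q_v}.
\end{equation}
The theorem follows, since $d_0\le D^2$ and, by convexity and $F\ge F(x^*)$,
\begin{equation}\label{eq:jensen}
F(x)-F(x^*)\le\sum_{v=1}^N\frac{\lambda_v}{q_v}\sum_{t=0}^{q_v}[F(x_{vt})-F(x^*)]
\end{equation}
for either choice of $x_v$.
\end{IEEEproof}

By \eqref{eq:sum}, the term $LD^2$ may be replaced by $L\,d(x^*,x_0)$. The rest of the paper concerns the secondary results of \cite{FD} and is not needed for Theorem~\ref{thm:main}.

\subsection{Variance of the upper bound}

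Let $\mathcal V$ denote variance. From now on, assume that $\sigma>0$ and $\|\nabla f(u,a)\|\le G$ on $X\times A$. Put
\[
V=2D^2(G^2+2\sigma^2)\sum_{v=1}^N\frac{\lambda_v^2}{q_v}.
\]
Theorem 2 of \cite{FD} asserts that $\mathcal V[F(x)]\le V$. Its proof takes variances on both sides of a pointwise inequality, which need not preserve the inequality. The constant $V$ does control the variance of an upper bound on the gap.

\begin{theorem}\label{thm:var}
There is a random variable $Z$ with $E[Z]=0$ and $\mathcal V[Z]\le V$ such that
\[
F(x)-F(x^*)\le B+Z .
\]
\end{theorem}
\emph{Proof:} Given in Appendix~\ref{app:var}.

The weights proposed in \cite{FD} are optimal for this variance bound.

\begin{theorem}\label{thm:weights}
Let $Q=\sum_vq_v$. The unique weights that minimize $V$ are $\lambda_v=q_v/Q$, and they give $V=2D^2(G^2+2\sigma^2)/Q$.
\end{theorem}
\begin{IEEEproof}
As the weights sum to one,
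\[
\sum_v\frac{\lambda_v^2}{q_v}=\frac1Q+\sum_v\frac{(\lambda_v-q_v/Q)^2}{q_v},
\]
and the last sum vanishes only for the stated weights.
\end{IEEEproof}

\subsection{High-probability bound}

The same variable $Z$ gives a tail bound, with deviations measured from $B$ and not from the true mean.

\begin{theorem}\label{thm:tail}
Let $b=2GD(G/\sigma+2)\max_v(\lambda_v/q_v)$ and $0<\delta<1$. With probability at least $1-\delta$,
\[
F(x)-F(x^*)\le B+\sqrt{2V\log(1/\delta)}+\tfrac23\,b\log(1/\delta).
\]
\end{theorem}
\emph{Proof:} Given in Appendix~\ref{app:tail}.

Since $\max_v(\lambda_v/q_v)\ge1/Q$, the weights $q_v/Q$ minimize both deviation terms. They need not minimize $B$.

\section{Counterexamples}\label{sec:counter}

One family of scalar problems shows that corrections are necessary. Take $X=[-1,1]$, $x_0=1$, $A=\{-1,1\}$ and $f(u,a)=F(u)+au$, where
\[
F(0)=0,\qquad F'(u)=\min\{1,\max\{0,Lu\}\}.
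\]
All hypotheses of \cite{FD} hold, with $D^2=2$, $\sigma=1$, $G=2$ and $F(x^*)=0$.

\begin{theorem}\label{thm:counter}
This family has the following properties.
\begin{enumerate}
\item[(a)] Let $N=1$, $q_1=q=n^4$ and $L=16n^3$. There is $c>0$ such that $\mathcal V[F(x)]\ge c/\sqrt q$ for all large integers $n$.
\item[(b)] Let $N=2$, $(q_1,q_2)=(1,2)$ and $L=8$. The weights that minimize $\mathcal V[F(x)]$ have $\lambda_1>1/2$.
\item[(c)] Let $q_v=1$, $\lambda_v=1/N$ and $L=8$. For every fixed $C$, the probability that $F(x)-E[F(x)]\le C/N$ tends to $1/2$ as $N\to\infty$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Given in Appendix~\ref{app:counter}.

Part (a) contradicts the bound $24/q$ of \cite[Thm.~2]{FD}. Part (b) contradicts the value $\lambda_1=1/3$ of \cite[Thm.~3]{FD}. Part (c) contradicts \cite[Thm.~5]{FD}, which for $\delta=1/4$ bounds the deviation by $O(1/N)$ with probability at least $3/4$.

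\section{Conclusion}

Moving the gradient noise into the center of a quadratic penalty reduces the convergence theorem for Anytime-Gradients to the noiseless argument and one second-moment computation. The same two estimates show in what sense weights proportional to work are optimal: they minimize the deviation terms in an upper bound on the gap, though not in general the variance of the gap itself.

\appendices

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

For one worker, center the penalty in \eqref{eq:step} by setting
\begin{align*}
z_t&=\beta_t\,d(x^*,w_t)-E_t[\beta_t\,d(x^*,w_t)]\\
&=\langle s_t,x^*-x_{t-1}\rangle+\frac{\|s_t\|^2-E_t\|s_t\|^2}{2\beta_t}.
\end{align*}
Combining \eqref{eq:step} and \eqref{eq:mean} without taking expectations gives \eqref{eq:sum} along each sample path, with $\sum_tz_{vt}$ added on the right. By \eqref{eq:jensen}, $F(x)-F(x^*)\le B+Z$ for
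\begin{equation}\label{eq:Z}
Z=\sum_{v=1}^N\sum_{t=1}^{q_v}\frac{\lambda_v}{q_v}z_{vt}.
\end{equation}
Listed worker by worker, the summands are martingale differences, so $E[Z]=0$.

The remaining calculation follows \cite[App.~C]{FD}. We have $\|s_t\|\le2G$, $\|x^*-x_{t-1}\|^2\le2D^2$ and $\beta_t\ge\sigma/D$. Hence
\begin{align*}
E_t[z_t^2]&\le2E_t[\langle s_t,x^*-x_{t-1}\rangle^2]+\frac{E_t\|s_t\|^4}{2\beta_t^2}\\
&\le4D^2\sigma^2+2D^2G^2.
\end{align*}
The conditional variances of the summands in \eqref{eq:Z} thus add up to at most $V$, and so $\mathcal V[Z]\le V$.

\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}

As in \cite{FD}, we use Bernstein's inequality for martingales \cite[Lemma~A.8]{CBL}. Suppose that martingale differences are bounded by $b$ in absolute value, and that their conditional variances always sum to at most $V$. The inequality states that their sum exceeds $r>0$ with probability at most
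\[
\exp\left(-\frac{r^2}{2V+2br/3}\right).
\]
The bounds in Appendix~\ref{app:var} give $|z_t|\le4GD+2G^2D/\sigma$, so this applies to \eqref{eq:Z}. For $r=\sqrt{2V\log(1/\delta)}+\frac23b\log(1/\delta)$ the probability is at most $\delta$. Theorem~\ref{thm:var} then gives the claim.

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

Put $h_t=1/(L+\sqrt{t/2})$. Then $x_t$ is the projection onto $[-1,1]$ of
\[
x_{t-1}-h_t\,(F'(x_{t-1})+a_t).
\]
Each step has length at most $2/L$. No step is truncated at the right endpoint: a step from $u\ge1/L$ is nonpositive, and a step from $u<1/L$ ends below $2/L$.

\emph{Part (a).} We show that $F(x)$ has mean at least $1/n$, yet vanishes with probability bounded away from zero. This suffices, because
\[
\mathcal V[F(x)]\ge P(F(x)=0)\,(E[F(x)])^2 .
\]
Including $x_0$ in the average changes $F(x)$, and hence its standard deviation, by at most $2/q$. We may therefore take $x=q^{-1}\sum_{t=1}^qx_t$.

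Let $n\ge32$. For $t\le q$ we have $1/2\le Lh_t\le1$, and $Lh_t\to1$ uniformly as $n\to\infty$. Set
\[
W_t=-\sum_{k=1}^th_ka_k,\qquad R_t=\max_{0\le k\le t}|W_k|.
\]
Doob's $L^2$ inequality gives $E[R_t]\le2\sqrt t/L$.

An excursion of the iterates into $[-1,0]$ starts at or above $-2/L$. During it $F'=0$, so each increment of $x_t$ is at least that of $W_t$. Thus
\begin{equation}\label{eq:lower}
x_t\ge-2/L-2R_q\qquad(t\le q).
\end{equation}
Also, $x_t\ge1/2$ for $t\le L/4$. Since $F(u)\ge u-1/L$,
\begin{align*}
E[F(x)]&\ge\frac{L}{8q}-\frac3L-\frac{4\sqrt q}{L}\\
&=\frac2n-\frac3{16n^3}-\frac1{4n}\ge\frac1n .
\end{align*}

Now work on the event $R_q\le1/4$, whose probability tends to one. By \eqref{eq:lower} no step is truncated, so $x_t=W_t+U_t$, where
\[
U_t=1-\sum_{k=1}^th_kF'(x_{k-1})
\]
is nonincreasing. Let $T=2L\le q$. If $x_k>1/L$ for all $k<T$, then $U_T\le0$. Otherwise, for some $k<T$,
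\[
U_T\le U_k=x_k-W_k\le1/L+R_T .
\]
In both cases, with $\overline W=q^{-1}\sum_{t=1}^qW_t$,
\[
nx\le n\overline W+nT/q+n(1/L+R_T).
\]
Here $nT/q=32$, and the last term tends to zero in probability. The remaining term is
\[
n\overline W=-\sum_{k=1}^q nh_k\,\frac{q-k+1}{q}\,a_k .
\]
Its summands are independent, centered and bounded by $n/L\to0$, and its variance tends to $1/768$. By the central limit theorem it converges in law to $\xi\sim\mathcal N(0,1/768)$. Since $F$ vanishes on $[-1,0]$,
\[
\liminf_{n\to\infty}P(F(x)=0)\ge P(\xi<-33)>0 .
\]

\emph{Part (b).} With $L=8$ the first two iterates lie in $[1/2,1]$, where $F$ is affine with slope one. Hence $\mathcal V[F(x)]=\lambda_1^2\nu_1+\lambda_2^2\nu_2$, where $\nu_v$ is the variance of the output of worker $v$. For the two averaging conventions, $(\nu_1,\nu_2)$ equals
\[
\left(h_1^2,\ h_1^2+\frac{h_2^2}4\right)
\quad\text{and}\quad
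\left(\frac{h_1^2}4,\ \frac{4h_1^2+h_2^2}9\right),
\]
respectively. In both cases $\nu_2>\nu_1$, so the minimizer $\lambda_1=\nu_2/(\nu_1+\nu_2)$ exceeds $1/2$.

\emph{Part (c).} Again $F$ is affine on the range of the iterates. So $F(x)-E[F(x)]$ is a fixed nonzero multiple of the mean of $N$ independent uniform signs, and the central limit theorem gives the claim.

\end{document}
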